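\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cP}{{\cal P}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Finitely Many Forbidden Patterns Decide\\
When Basic Moves Form a Markov Basis\\
for a Fixed Number of Subtable Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider complete two-way contingency tables with fixed row sums, column sums
and $N$ subtable sums. Ogawa and Takemura asked for which subtables the basic
moves form a Markov basis. The answer was known for $N=1$.
We prove that for every $N$ the property is characterized by a finite,
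computable list of forbidden patterns, valid for tables of all sizes and
subtables of all shapes. It is therefore decidable in polynomial time for fixed $N$.
More generally, for $N$ arbitrary integer covariates the property can be checked
on submatrices whose size is bounded in terms of $N$ alone.
Our bound is very large, and we do not list the patterns explicitly.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The method of Diaconis and Sturmfels \cite{DS} carries out a conditional test of
a log-linear model by a random walk on the tables that share the observed
sufficient statistic. The steps of the walk are taken from a Markov basis.
For a two-way table the simplest steps are the basic moves, which change the four
cells of a $2\times2$ submatrix. When they suffice, no algebraic computation is
needed to run the test. So one would like to know the models for which they do.

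For the independence model with the effect of one subtable,
Hara, Takemura and Yoshida \cite{HTY} gave the answer. The basic moves form a
Markov basis if and only if the subtable and its complement avoid a certain
$2\times3$ pattern and its transpose. Ohsugi and Hibi \cite{OH} studied the toric
rings of these models. Ogawa and Takemura \cite{OT} took up models with several
subtables $S_1,\ldots,S_N$. They showed that basic moves suffice for nested
rectangles, and asked for a necessary and sufficient condition in general.
A sufficient condition for ladder-shaped tables with a change point is given in
\cite{AH}.

In this paper we show that a criterion of the form found in \cite{HTY} exists for
every $N$. There is a number $D$, depending only on $N$, such that the basic moves
form a Markov basis whenever they do so on every submatrix with at most $D$ rows
and $D$ columns. The subtables may overlap and have any shape, and they may even
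be replaced by arbitrary integer covariates. The table is assumed to have no
structural zeros, and this assumption cannot be dropped.

Known finiteness theorems for Markov bases \cite{HoS,HiS,DEKL} concern families of
models that are invariant under permutations of levels, and they bound the degree
of a Markov basis throughout the family. Our models have no such symmetry, and
their Markov bases have unbounded degree already for $N=1$.
We show that large degree requires a long path of cells that forms a face of the
marginal cone of a submatrix. We then show that such a path, if long enough,
can be cut and rejoined into a table to which no basic move applies although its
fiber contains another table.

Section \ref{sec:problem} fixes the notation and states the main results.
The two steps just described are carried out in Sections \ref{sec:degree} and
\ref{sec:paths}. Section \ref{sec:forbidden} combines them and treats normality.
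Section \ref{sec:examples} gives examples on the limits of the results, and
Section \ref{sec:remarks} lists remaining questions.

\section{The subtable sum problem with several subtables}
\label{sec:problem}

\subsection{Preliminaries}

A \emph{table} is an array $x=\{x_{ij}\}\in\N^{R\times C}$, where
$\N=\{0,1,2,\ldots\}$. Its \emph{margins} are its row and column sums, and its
\emph{sample size} is $\sum x_{ij}$.
A \emph{pattern of dimension $N\ge1$} is an $R\times C$ array $w=\{w_{ij}\}$ of
vectors in $\Z^N$. It defines the model
\[
 \log p_{ij}=\mu+\alpha_i+\beta_j+\gamma\cdot w_{ij},\qquad \gamma\in\R^N .
\]
The pattern is \emph{$b$-bounded} if all $w_{ij}\in\{0,\ldots,b\}^N$.
Subtables $S_1,\ldots,S_N$ correspond to the $1$-bounded pattern whose $n$-th
coordinate is the indicator of $S_n$.

The \emph{weight} of an array $z$ is $w(z)=\sum z_{ij}w_{ij}$.
A \emph{fiber} is the set of tables with given margins and weight.
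A \emph{move} is an integer array $z=z^+-z^-$ with zero margins and zero weight,
and its \emph{degree} is $\|z\|_1/2$. A finite set of moves is a
\emph{Markov basis} if any two tables of any fiber are connected, within the
fiber, by adding and subtracting its elements.

The \emph{cross cells} of two cells $(i,j)$, $(i',j')$ with $i\ne i'$, $j\ne j'$
are $(i,j')$ and $(i',j)$. The two cells are \emph{switchable} if
\[
 w_{ij}+w_{i'j'}=w_{ij'}+w_{i'j}.
\]
In that case the array with $+1$ at the two cells and $-1$ at their cross cells is
a \emph{basic move}, written $(i,j)(i',j')-(i,j')(i',j)$.
We call $w$ \emph{quadratic} if its basic moves form a Markov basis.
By \cite{DS} this means that the toric ideal of the model is generated by quadrics.

A \emph{subpattern} is the restriction of $w$ to a set of rows and a set of
columns. It has \emph{size} at most $D$ if both sets have at most $D$ elements.
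A fiber of a subpattern is a fiber of $w$, so subpatterns of a quadratic pattern
are quadratic.

We regard rows and columns as the vertices, and cells as the edges, of a complete
bipartite graph. A \emph{loop} is an array with entries $+1,-1$ alternating along
a cycle and zero elsewhere. Every integer array with zero margins is a sum of
loops without cancellation. The weight of a walk is the sum of $w_{ij}$ over its
steps from a row to a column, minus the sum over its other steps. Put
\[
 \Lambda(r)=\{-br,\ldots,br\}^N,\qquad V(r)=|\Lambda(r)|=(2br+1)^N .
\]
In a $b$-bounded pattern, a walk or loop with at most $r$ edges has weight in
$\Lambda(r)$.

A \emph{chord} of a path $P$ is a cell that has both ends on $P$ but is not an
edge of $P$. For a chord $e$, let $Z_e$ be the loop on the cycle of $P+e$ that has
$+1$ at $e$.

\begin{definition}
A path $P$ is \emph{exposed} if there is $\theta\in\R^N$ such that
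$\theta\cdot w(Z_e)>0$ for all chords $e$ of $P$.
\end{definition}

Subpaths of an exposed path are exposed. Given $\theta$, we can choose a real
function $\varphi$ on the vertices of $P$ so that the \emph{slack}
\begin{equation}\label{eq:slack}
 \rho_{ij}=\theta\cdot w_{ij}-\varphi(i)+\varphi(j)
\end{equation}
vanishes on the edges of $P$. Then $\rho_e=\theta\cdot w(Z_e)$ for each chord.
Thus $P$ is exposed exactly when its edges are the cells on a face of the marginal
cone of the subpattern on its vertices.

\subsection{Main results}

\begin{theorem}\label{th:main}
For all $N,b\ge1$ there is a computable integer $D=D(N,b)$ such that the following
are equivalent for every $b$-bounded pattern $w$ of dimension $N$, with any number
of rows and columns:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item the basic moves form a Markov basis for $w$;
\item the basic moves form a Markov basis for every subpattern of size at most $D$;
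\item the basic moves connect every fiber of sample size at most $D$.
\end{enumerate}
\end{theorem}

There are finitely many $1$-bounded patterns of size at most $D(N,1)$, and each
can be tested by (iii). This gives our answer to the question of \cite{OT}.

\begin{corollary}\label{cor:main}
For every $N$ there is a finite, computable list $\cP_N$ of patterns with the
following property. The basic moves form a Markov basis for subtables
$S_1,\ldots,S_N$ of an $R\times C$ table if and only if no member of $\cP_N$
occurs as a subpattern. For fixed $N$ this can be decided in time polynomial in
$R$ and $C$.
\end{corollary}

For the equivalence of (i) and (ii) the entries need not be bounded.

\begin{theorem}\label{th:covariates}
For every $N$ there is a computable integer $D'(N)$ such that an arbitrary integer
pattern of dimension $N$ is quadratic if and only if all its subpatterns of size
at most $D'(N)$ are quadratic.
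\end{theorem}

\section{Markov bases for patterns without long exposed paths}
\label{sec:degree}

Our first step is a degree bound. It does not assume that the pattern is quadratic.

\begin{theorem}\label{th:degree}
Let $\ell\ge4$, and let $w$ be a $b$-bounded pattern of dimension $N$ with no
exposed path on $\ell$ vertices. Then the moves of degree at most $d(N,b,\ell)$
form a Markov basis, where $d(N,b,\ell)=(2Nb\ell)^{O(N^3)}$ is given by
\eqref{eq:d} below.
\end{theorem}

The proof uses distance reduction in the sense of \cite{TA}. The device of
combining local changes along a long cycle so that their weights cancel appears,
for the exact matching problem, in \cite{EHW}. We use the theorems of Gordan,
Farkas and Carath\'eodory \cite{Sch}. We also use the Steinitz lemma in the form
of \cite{GS}: vectors in $\R^N$ of norm at most $1$ and with sum zero can be
ordered so that all partial sums have norm at most $N$. This holds for any norm.

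Put $V=V(\ell)$ and
\[
 \Delta=(Nb\ell)^N,\quad \kappa=(N+1)\Delta,\quad g=\kappa\Delta,\quad
 \tau=(2V+1)^{N+1},\quad E=\ell g(V+\tau).
\]
The number $\Delta$ bounds the minors of any matrix with columns in
$\Lambda(\ell)$. A path on $\ell$ vertices is not exposed, so by Gordan's theorem
it has chords $e_1,\ldots,e_k$, $k\ge1$, and positive integers $m_a$ with
\begin{equation}\label{eq:relation}
 m_1w(Z_{e_1})+\cdots+m_kw(Z_{e_k})=0 .
\end{equation}
Taking a minimal relation and using Cramer's rule, we may assume $k\le N+1$ and
$m_a\le\Delta$. Fix such a relation for each path.

Let $x$ and $y$ be tables with the same margins, and write $y-x$ as a sum of loops
without cancellation. From each loop with $v$ vertices cut $\lfloor v/\ell\rfloor$
disjoint paths on $\ell$ vertices, and call them \emph{segments}.
The edges of a segment carry alternately one unit of $(x-y)^+$ and one unit of
$(y-x)^+$, and different segments use different units.
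For a chord $e$ of a segment, the negative cells of $Z_e$ all carry units of $x$
or all carry units of $y$. We say that $e$ and $Z_e$ are on the \emph{$x$-side} or
on the \emph{$y$-side} accordingly. If we add to $x$ one $x$-side loop from each
of a nonempty set of segments, we obtain a table. It is closer to $y$ in
$l_1$-distance, since each loop corrects at least three units and spoils at most one.

The \emph{type} of a segment is the list of the weights and sides of the loops in
\eqref{eq:relation}. There are at most $\tau$ types. In $\kappa$ segments of one
type we can \emph{realize} the relation: for each $a$ take the $a$-th loop in
$m_a$ segments, using no segment twice. The chosen loops have total weight zero.

\begin{lemma}\label{lem:improve}
Let $\cF$ be a nonempty fiber of weight $t$, and let $\theta\in\R^N$. Suppose that
some table $z$ with the same margins satisfies
$\theta\cdot w(z)<\theta\cdot t-bE\|\theta\|_1$.
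Then there are $u\in\cF$ and $g$ loops with a common weight $c\in\Lambda(\ell)$
such that $\theta\cdot c<0$ and the sum of their negative parts is at most $u$.
\end{lemma}

\begin{proof}
Consider the pairs $(u,z)$ in which $u\in\cF$ and $z$ minimizes $\theta\cdot w(z)$
over the tables with these margins. Choose one with $\|u-z\|_1$ least.
By the hypothesis $\|u-z\|_1>2E$. Decompose $z-u$ into loops as above.
For each of these loops $Z$, the table $z-Z$ is closer to $u$, so
$\theta\cdot w(Z)<0$. If at least $gV$ of them have fewer than $\ell$ vertices,
then $g$ of these have the same weight and we are done.

Otherwise there are at least $(2E-gV\ell)/(2\ell)\ge g\tau$ segments, and $g$ of
them have the same type. If all chords of this type were on the $u$-side,
realizing the relation would give a table of $\cF$ closer to $z$.
So some chord is on the $z$-side. Every $z$-side loop $Z_e$ has
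$\theta\cdot w(Z_e)>0$, because $z+Z_e$ is closer to $u$.
By \eqref{eq:relation} some chord $e$ of the type has $\theta\cdot w(Z_e)<0$, and
it must be on the $u$-side. Take its loop in each of the $g$ segments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:degree}]
Put $s=\ell((\Delta+1)\kappa+Vg)$, $T=Nb\Delta(3s+E)+1$, $\ell'=\ell\tau\kappa T$ and
\begin{equation}\label{eq:d}
 d=d(N,b,\ell)=\ell'\,V(N\ell').
\end{equation}
We connect two tables $x,y$ of a fiber of weight $t$ by induction on the sample
size $n$. If $n\le d$, one move suffices. If the supports of $x$ and $y$ meet, we
remove a common unit and apply the induction hypothesis. So let $n>d$ and let the
supports be disjoint. It is enough to find a table of the fiber whose support
meets both.

Suppose that $y-x$ has fewer than $\tau\kappa T$ segments. Then each of its loops
has fewer than $\ell'$ edges, so there are more than $V(N\ell')$ loops.
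In the order given by the Steinitz lemma, the partial sums of their weights lie in
$\Lambda(N\ell')$. Hence a nonempty proper subfamily has weight zero.
Adding it to $x$ gives the required table.

Otherwise $\kappa T$ segments have the same type. Divide them into $T$ groups and
realize the relation in the same way in each group. Let $X_a$ and $Y_a$ be the
families of $x$-side and $y$-side loops chosen in the $a$-th group. Their total
weights are $c$ and $-c$ for a vector $c\in\Lambda(\kappa\ell)$ independent of $a$.
Interchanging $x$ and $y$ if necessary, we assume $X_a\ne\emptyset$.
Adding all the $Y_a$ to $y$ gives a table $y^*$ of weight $t-Tc$.

We now collect loops that cancel $c$. We maintain a set $\cC\subseteq\Lambda(\ell)$,
$g$ loops of weight $c'$ for each $c'\in\cC$, and a table $v+u$ of the fiber.
Here $u\ge0$, and $v$ is the sum of the negative parts of these loops and of the
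loops in $X_1,\ldots,X_{\Delta+1}$. Thus $v$ has sample size at most $s$.
Initially $\cC=\emptyset$ and $v+u=x$.

Suppose that $-c$ is not in the cone generated by $\cC$. The dual of this cone is
generated by integer vectors with entries of absolute value at most $\Delta$.
By Farkas' lemma one of them, $\theta$, has $\theta\cdot c\ge1$.
Remove at most $2s$ units from $y^*$ so that its margins do not exceed those of
$u$. Then add at most $s$ units to obtain a table $z$ with the margins of $u$.
Since $\|\theta\|_1\le N\Delta$,
\[
 \theta\cdot w(z)\le\theta\cdot w(u)-T+3bs\|\theta\|_1
 <\theta\cdot w(u)-bE\|\theta\|_1 .
\]
Apply Lemma \ref{lem:improve} to the fiber of $u$, and replace $u$ by the table it
provides. The lemma also gives $g$ loops of a weight $c'$ with $\theta\cdot c'<0$,
so $c'\notin\cC$. Add $c'$ to $\cC$ and transfer their negative parts from $u$ to $v$.

After at most $V$ such steps, $-c$ lies in the cone generated by $\cC$.
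By Carath\'eodory's theorem and Cramer's rule,
$m_0c+\sum_{c'\in\cC}m_{c'}c'=0$ for integers $1\le m_0\le\Delta$ and
$0\le m_{c'}\le\kappa\Delta=g$.
Add to $v+u$ the loops of $X_1,\ldots,X_{m_0}$ and $m_{c'}$ loops of each weight
$c'$. The result is a table of the fiber. It contains the positive parts of the
loops of $X_1$, so its support meets that of $y$. It contains the negative parts
of the loops of $X_{\Delta+1}$, so its support meets that of $x$.
\end{proof}

\section{Exposed paths of quadratic patterns}
\label{sec:paths}

The second step shows that Theorem \ref{th:degree} applies to quadratic patterns.

\begin{theorem}\label{th:paths}
There is a computable integer $\ell=\ell(N,b)\ge4$ such that no quadratic
$b$-bounded pattern of dimension $N$ has an exposed path on $\ell$ vertices.
\end{theorem}

The idea is as follows. A long exposed path must return many times to almost the
same place, where distance is measured by slack. We find a place at which all the
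visits run parallel to each other. There we cut the path and rejoin the pieces
without crossings, much as one builds disjoint closed curves from the return arcs
of a foliation on a surface. The result consists of more than $N$ cycles and has
no switchable pair of edges.

Throughout this section $w$ is quadratic and $b$-bounded.

\subsection{Consequences of connectivity}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item If $z\ne0$ is a move, then two cells in the support of $z^+$ are switchable.
\item There is $q=q(N,b)$ such that among any $q$ cells in distinct rows and
columns, all with the same entry $c$, some two have a cross cell with entry $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The tables $z^+\ne z^-$ lie in one fiber, so some basic move applies to $z^+$.

(ii) Suppose not, and number the cells $(1,1),\ldots,(q,q)$. If $q$ is large,
Ramsey's theorem gives four indices, say $1,2,3,4$, and vectors $a,a'\ne c$ with
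$w_{ij}=a$ and $w_{ji}=a'$ for $1\le i<j\le4$. Then
\[
 (2,1)(2,3)(4,2)(4,4)-(4,1)(4,3)(2,2)(2,4)
\]
is a move. A switchable pair among its positive cells would give $a=c$ or $a'=c$.
This contradicts (i).
\end{proof}

Suppose from now on that $P$ is an exposed path on $\ell$ vertices, and restrict
$w$ to the vertices of $P$. The slack \eqref{eq:slack} is then nonnegative, and it
vanishes exactly on the edges of $P$. Two switchable cells have the same total
slack as their cross cells. For a walk of weight $h$ from $u$ to $v$, summing
\eqref{eq:slack} gives
\begin{equation}\label{eq:walk}
 |\varphi(v)-\varphi(u)+\theta\cdot h|\le\text{the total slack of the edges of the walk}.
\end{equation}

\begin{lemma}\label{lem:link}
Let $Z$ and $\tilde Z$ be vertex-disjoint loops with the same nonzero weight.
Then they are joined by a cell whose slack is at most the total slack of their edges.
\end{lemma}

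\begin{proof}
Connect $Z^++\tilde Z^-$ to $Z^-+\tilde Z^+$ by basic moves. The weight of the
part of the table on the vertices of $Z$ must change. Hence some table on the way
is positive at a cell joining the two loops. The sum $\sum x_{ij}\rho_{ij}$ is
constant on the fiber, and it bounds the slack of this cell.
\end{proof}

We now fix the constants. Let $k$ be the least power of two with $k\ge2N+2$, and
put $K=10k+5$. Since $V(r)$ is a polynomial in $r$, we can choose $r$ so that
\begin{equation}\label{eq:growth}
 2^{\lfloor(r-4)/K\rfloor}>p:=q(b+1)^NV(r).
\end{equation}
Let $M=M(k)$ be large enough for the choice of arches in Section \ref{subsec:rejoin}.
Put
\[
 \nu=4q(b+1)^NV(2r+1),\qquad L=(V(2r)+2)\nu,\qquad m=2M^{rp+1}.
\]
A \emph{window} is a subpath of $P$ with $L$ edges. A chord is \emph{short} if its
ends lie in one window. The value of $\ell$ is fixed in the next lemma.

\begin{lemma}\label{lem:scale}
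If $\ell$ is large enough in terms of $N$ and $b$, then there are a subpath $P'$,
a number $\lambda>0$ and $m$ disjoint windows in $P'$ such that, with
$\eta=\lambda/(13r)$,
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item every short chord of $P'$ has slack at least $\lambda$;
\item corresponding edges of any two of these windows have a cross cell of slack
at most $\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_0$ be large and $\ell=(L+1)m_0^{V(L+1)}$. Divide $P$ into $m_0$ parts with
equally many vertices. If the least slack of a short chord is larger in some part
than in the whole, pass to that part and repeat. The slacks of short chords take
at most $V(L+1)$ values, so the process stops while the parts still have at least
$L+1$ vertices. We obtain $P'$ and $\lambda$ satisfying (i), and $m_0$ disjoint
windows in $P'$, each with a chord $e$ of slack exactly $\lambda$.

By the pigeonhole principle we keep many windows that agree in $w(Z_e)$, in
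whether they start at a row, and in the sequence of entries along their edges.
Here $w(Z_e)\neq0$ because $\lambda>0$. By Lemma \ref{lem:link} each kept window
is joined to the first by a cell of slack at most $2\lambda$. By \eqref{eq:walk},
the values of $\varphi$ at their initial vertices lie in $V(2L+1)$ intervals of
length $4\lambda$. So we can keep many windows for which these values differ by at
most $\eta/2$. The same then holds for all corresponding vertices.

Finally, by Lemma \ref{lem:basic}(ii) and Ramsey's theorem, we can keep $m$ windows
such that any two corresponding edges $(i,j)$, $(i',j')$ have a cross cell with
their common entry. Its slack is $|\varphi(i)-\varphi(i')|\le\eta/2$.
The required $m_0$ depends only on $N$ and $b$.
\end{proof}

\subsection{A graph of cells with small slack}

Let $H$ be the graph on the vertices of $P'$ whose edges are the cells of slack at
most $\eta$. Let $B(t)$ be its induced subgraph on the vertices within distance
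$r$ of $t$.

\begin{lemma}\label{lem:root}
The first of the $m$ windows has a vertex $t$ such that every closed walk in
$B(t)$ has weight zero, $B(t)$ contains no end of $P'$, and $B(t)$ contains at
most $\nu$ vertices of any window of $P'$.
\end{lemma}

\begin{proof}
Call $u$ and $v$ \emph{near} if $|\varphi(v)-\varphi(u)+\theta\cdot h|<\lambda/2$
for some $h\in\Lambda(2r+1)$. By \eqref{eq:walk}, all vertices of $B(t)$ are near $t$.

We claim that a vertex is near at most $\nu$ vertices of a window of $P'$.
Otherwise more than $4q(b+1)^N$ vertices of the window have values of $\varphi$ in
an open interval of length $\lambda$. Some $q$ of them have positions congruent
modulo $4$ and are followed in the window by edges with the same entry.
By Lemma \ref{lem:basic}(ii), two of these edges have a cross cell with that entry.
It is a short chord of slack less than $\lambda$, a contradiction.

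By the claim and the choice of $L$, the first window has $V(2r)+1$ vertices that
are near neither each other nor an end of $P'$. Suppose that $B(t)$ has a closed
walk of nonzero weight for each of them. Then a fundamental cycle of a
breadth-first search tree gives a loop in $B(t)$ with nonzero weight and at most
$2r$ edges. For two of the vertices, $t$ and $t'$, these loops have the same weight.
The loops meet or, by Lemma \ref{lem:link}, are joined by a cell of slack at most
$4r\eta$. So there is a walk from $t$ to $t'$ with at most $2r+1$ edges and total
slack at most $6r\eta<\lambda/2$. Then $t$ and $t'$ are near, a contradiction.
\end{proof}

Fix this $t$ and write $B=B(t)$. For a vertex $v$ of $B$, let $h(v)\in\Lambda(r)$
be the weight of any walk in $B$ from $t$ to $v$. Define the \emph{offset} of $v$ by
$o(v)=\varphi(v)-\varphi(t)+\theta\cdot h(v)$.
For a cell with both ends in $B$,
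\begin{equation}\label{eq:offset}
 w_{ij}=h(j)-h(i)\quad\Longrightarrow\quad\rho_{ij}=o(j)-o(i),
\end{equation}
and the equation on the left holds for every edge of $B$.

Let $G_0$ be the subgraph of $B$ induced by the vertices with $|o(v)|\le\eta/2$.
Let $G$ be the subgraph of $G_0$ induced by the vertices whose distance from $t$
in $G_0$ is at most $r$. This distance is the \emph{level} of a vertex.
A \emph{strand} is a maximal subpath of $P'$ with all vertices in $G$.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item A cell with both ends in $G$ is an edge of $G$ if and only if
$w_{ij}=h(j)-h(i)$.
\item The cross cells of two switchable edges of $G$ are edges of $G$.
Every induced cycle of $G$ has four vertices.
\item Every strand is an induced path of $G$, has constant offset, and has both
ends at level $r$.
\item At least $M^{rp+1}$ strands contain a vertex of level at most $2$.
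\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from \eqref{eq:offset}, since offsets in $G$ differ by at most $\eta$.

(ii) The cross cells have total slack at most $2\eta$, so one of them is an edge.
It satisfies the equation in (i), and by switchability so does the other.
A loop on a cycle of $G$ is a move. By Lemma \ref{lem:basic}(i) two of its edges
are switchable. If the cycle is induced, their cross cells lie on it, so it has
four vertices.

(iii) By Lemma \ref{lem:root} a strand has at most $\nu$ vertices. Its chords are
therefore short and have slack at least $\lambda>\eta$. Edges of $P'$ in $B$
preserve the offset by \eqref{eq:offset}. Hence a vertex of level less than $r$
has both of its neighbors along $P'$ in $G$.

(iv) Take an edge of the first window at $t$. Both of its ends have offset zero.
By Lemma \ref{lem:scale}(ii) and \eqref{eq:offset}, each of the $m$ windows has a
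vertex of level at most $2$. A strand meets at most two of these windows.
\end{proof}

Graphs without long induced cycles are approximated by the tree of their distance
layers \cite{CD}. We need the following form of this fact. For $0\le s\le r-2$,
an \emph{$s$-branch} is a connected component of the subgraph of $G$ on the levels
greater than $s$ that contains a vertex of level $r$.

\begin{lemma}\label{lem:levels}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item An induced path of $G$ whose two ends have level $s$ and whose other vertices
have greater levels has two edges. In particular, no strand has vertices of levels
$s,s+2,s$ in this order.
\item If a strand has a vertex of level at most $s-2$, then its ends lie in
different $s$-branches.
\item For each $s$ there are fewer than $p$ $s$-branches.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Join the ends by a shortest path through the levels less than $s$.
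The two paths form an induced cycle, which has four vertices.

(ii) Suppose that both ends lie in an $s$-branch $Q$. Starting from the given
vertex, follow the strand in each direction up to the first vertex with a neighbor
in $Q$. The two vertices reached have level $s$, so the subpath between them has
at least four edges. Together with a shortest path between them through $Q$, it
forms an induced cycle with at least six vertices.

(iii) Choose an edge $(i,j)$ in each $s$-branch. If there were $p$ branches, then
$q$ of these edges would have the same $w_{ij}$ and $h(i)$, and hence the same
$h(j)$. By Lemmas \ref{lem:basic}(ii) and \ref{lem:G}(i), an edge of $G$ would
join two different branches.
\end{proof}

\subsection{Parallel strands}

Order the strands along $P'$. Say that a strand \emph{enters} an $s$-branch if it
has an end in the branch and a vertex of level at most $s$. There are fewer than
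$rp$ branches in all, counting each value of $s$ separately.
Mark $M^{rp+1}$ strands as in Lemma \ref{lem:G}(iv). Divide the sequence of strands
into $M$ intervals with equally many marked strands. If some branch is entered
from the sequence but not from one of the intervals, pass to that interval and repeat.

This stops after fewer than $rp$ steps. Call the strands of the final sequence
\emph{selected}, and call a branch \emph{active} if a selected strand enters it.
The selected strands are consecutive along $P'$, some $2$-branch is active, and
every active branch is entered by at least $M$ selected strands.

An active $s$-branch with $s+K\le r-2$ contains an active $(s+K)$-branch.
By \eqref{eq:growth} and Lemma \ref{lem:levels}(iii), it cannot always contain two.
So we can fix $s\le r-2-K$ and an active $s$-branch $Q$ that contains exactly one
active $(s+K)$-branch $Q'$.

A selected strand is a \emph{through strand} if it has one end in $Q'$, its
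\emph{inner end}, and one end outside $Q$, its \emph{outer end}.
Direct it from the outer end to the inner end. For $s<\sigma<s+K$, its
\emph{$\sigma$-head} is the part up to and including its last vertex of level
$\sigma$. The rest is its \emph{$\sigma$-tail}.

\begin{lemma}\label{lem:through}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item A selected strand with a vertex in $Q$ of level between $s+2$ and $s+K-2$ is
a through strand. There are at least $M$ through strands.
\item A $\sigma$-tail lies in $Q$, at levels at least $\sigma+1$. The vertices of
a $\sigma$-head that lie in $Q$ have levels at most $\sigma+1$.
\item Different through strands $X,Y$ have different offsets. For one of any two
consecutive values of $\sigma$, an edge of $G$ joins the $\sigma$-head of $X$ to
the $\sigma$-tail of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A strand can leave $Q$ only through level $s$. By Lemma \ref{lem:levels}(i) it
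cannot do so on both sides of the given vertex, so it has an end in $Q$.
Any end in $Q$ lies in an active $(s+K)$-branch, which must be $Q'$.
By Lemma \ref{lem:levels}(ii) there is only one such end.
This argument applies to each selected strand that enters $Q$.

(ii) The assertion on tails follows from the definition. A vertex of a through
strand that lies in $Q$ is preceded by a vertex of level $s$. If it lay in the
$\sigma$-head and had level at least $\sigma+2$, the strand would pass the levels
$\sigma,\sigma+2,\sigma$ in this order.

(iii) Let $x$ and $y$ be the last vertices of the two $\sigma$-heads, and let $x^+$
and $y^+$ be their successors. Take a shortest path from $x$ to $y$ through the two
tails and $Q'$. By Lemma \ref{lem:levels}(i) it has two edges. Its middle vertex
has level $\sigma+1$, so it lies on a tail. Since strands are induced, this vertex
is $x^+$ or $y^+$. Thus $xy^+$ or $yx^+$ is an edge of $G$.
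This edge is not on $P$, so its slack is positive. By \eqref{eq:offset} the two
offsets differ, and the row of the edge lies on the strand of smaller offset.
The levels consist alternately of rows and of columns. Hence the edge is $xy^+$
for every second value of $\sigma$.
\end{proof}

\subsection{Rejoining the path}
\label{subsec:rejoin}

\begin{proof}[Proof of Theorem \ref{th:paths}]
We construct more than $N$ disjoint cycles that have no switchable pair of edges.

\smallskip\noindent\emph{Choice of arches.}
An \emph{arch} is the subpath of $P'$ from the end of one through strand to the
beginning of the next, in the order along $P'$. Call it \emph{inner}, \emph{outer}
or \emph{mixed} according as it joins two inner ends, two outer ends, or one of
each. Every through strand has one end of each kind, so the numbers of inner and
outer arches differ by at most one. To an arch we attach the offsets of its two
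strands. If $M$ is large enough in terms of $k$, Ramsey's theorem gives one of the
following families, in which no two arches meet the same through strand.
\begin{description}
\setlength{\itemsep}{0pt}
\item{(a)} There are $k$ mixed arches, and the offset at the inner end is a
monotone function of the offset at the outer end.
\item{(b)} There are $k$ inner and $k$ outer arches. Within each kind, the
intervals between the two offsets are pairwise disjoint, pairwise nested, or
pairwise crossing.
\end{description}
Let $X_0,\ldots,X_{k'-1}$ be the strands whose outer ends are used, and
$Y_0,\ldots,Y_{k'-1}$ those whose inner ends are used, each list in increasing
order of offset. Here $k'=k$ in case (a) and $k'=2k$ in case (b).
We will join the outer end of $X_a$ to the inner end of $Y_a$ for every $a$.

This produces at least $k/2>N$ cycles. In case (a) the arches permute the indices
identically or in reverse, so each cycle uses at most two indices. In case (b) the
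arches of each kind pair the indices by bitwise addition modulo $2$ of $1$, $2k-1$
or $k$. The two pairings commute, so each cycle uses at most four indices.

\smallskip\noindent\emph{Order of the joins.}
Treat first the indices $a$ with $o(X_a)<o(Y_a)$, in decreasing order, and then
the others, in increasing order. Let $J_a$ be the closed interval with ends
$o(X_a)$ and $o(Y_a)$. Then
\begin{equation}\label{eq:order}
\begin{split}
 &o(Y_c)\notin J_a\quad\text{if $c$ is treated before $a$},\\
 &o(X_c)\notin J_a\quad\text{if $c$ is treated after $a$}.
\end{split}
\end{equation}
Indeed, let $o(X_a)<o(Y_a)$. An index $c<a$ is treated later, and $o(X_c)<o(X_a)$.
An index $c>a$ has $o(Y_c)>o(Y_a)$, and if it is treated later then
$o(X_c)>o(Y_c)$. Now let $o(X_a)>o(Y_a)$. An index $c<a$ is treated earlier, and
$o(Y_c)<o(Y_a)$. An index $c>a$ has $o(X_c)>o(X_a)$, and if it is treated earlier
then $o(Y_c)>o(X_c)$.

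Suppose that $a$ is the $n$-th index treated. By Lemma \ref{lem:through}(iii),
choose $\sigma_a\in\{s+5n-1,\,s+5n\}$ so that an edge of $G$ joins the
$\sigma_a$-head of $X_a$ to the $\sigma_a$-tail of $Y_a$.
Let $e_a$ join the first vertex of this head that has a neighbor in this tail to
its last such neighbor. Keep only the part of the head up to $e_a$ and the part of
the tail from $e_a$ on. Then $e_a$ is the only edge of $G$ between the two kept
parts. By Lemma \ref{lem:through}(ii), its ends lie in $Q$ at levels between
$\sigma_a$ and $\sigma_a+2$. The numbers $\sigma_a$ differ by at least $4$ and lie
between $s+4$ and $s+K-5$.

Let $F$ be the union of the chosen arches, the kept parts and the edges $e_a$.
It consists of more than $N$ vertex-disjoint cycles.

\smallskip\noindent\emph{No two edges of $F$ are switchable.}
Two switchable edges of $P$ would have cross cells of slack zero, so $P$ would
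contain a cycle. Two edges $e_a$ and $e_c$ are not switchable by
Lemma \ref{lem:G}(ii), because their levels differ by at least two.

Suppose that $e_a=(i,j)$ is switchable with an edge $f$ of $F\cap P$.
Both cross cells have slack at most $\rho_{ij}\le\eta$, so they and $f$ are edges
of $B$. Their slacks are nonnegative, so by \eqref{eq:offset} the common offset of
the ends of $f$ lies between $o(i)$ and $o(j)$, that is, in $J_a$.
Hence $f$ is an edge of $G$, and its ends lie in $Q$ at levels between
$\sigma_a-1$ and $\sigma_a+3$.

The strand containing $f$ is selected, since the selected strands are consecutive.
By Lemma \ref{lem:through}(i) it is a through strand. An arch contains no edge of
a through strand, so $f$ lies on the kept part of some $X_c$ or $Y_c$.
By Lemma \ref{lem:through}(ii), $c$ is not treated before $a$ in the first case and
not after $a$ in the second. Then \eqref{eq:order} forces $c=a$.
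But now one of the cross cells is a second edge of $G$ between the kept parts of
$X_a$ and $Y_a$, a contradiction.

\smallskip
The weights of loops on the cycles of $F$ are linearly dependent, as there are
more than $N$ of them. So a nonzero move is supported on $F$.
This contradicts Lemma \ref{lem:basic}(i). All constants were given by explicit
formulas and Ramsey numbers, so $\ell$ is computable.
\end{proof}

\section{Forbidden patterns and algebraic properties}
\label{sec:forbidden}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\ell=\ell(N,b)$ and $D=d(N,b,\ell+1)$. We have seen that (i) implies (ii).
A fiber of sample size at most $D$ is a fiber of a subpattern of size at most $D$,
so (ii) implies (iii).

Assume (iii). For a move $z$ of degree at most $D$, basic moves connect $z^-$ to
$z^+$. Hence, by Theorem \ref{th:degree}, every subpattern with no exposed path on
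$\ell+1$ vertices is quadratic. This applies to the subpattern on the vertices of
any path with $\ell$ vertices. By Theorem \ref{th:paths}, that path is not exposed.
So $w$ has no exposed path on $\ell$ vertices, and none on $\ell+1$ vertices.
Therefore $w$ itself is quadratic.
\end{proof}

For a cell $e=(i,j)$ with $i,j>1$, let $U_e$ be the loop with $+1$ at $e$ and
$(1,1)$ and with $-1$ at their cross cells. These loops generate all integer
arrays with zero margins.

\begin{proof}[Proof of Theorem \ref{th:covariates}]
Suppose that all subpatterns of size at most $N+2$ are quadratic. We show that $w$
has the same moves as a $b(N)$-bounded pattern of dimension $N$.
Then $D'(N)=\max\{N+2,\,D(N,b(N))\}$ has the required property.

Choose cells $e_1,\ldots,e_n$, $n\le N$, so that the $w(U_{e_a})$ form a basis of
the span of all $w(U_e)$. Let $w'_e\in{\mathbb Q}^n$ be the coordinate vector of
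$w(U_e)$ in this basis, and put $w'_e=0$ in the first row and column.
An array with zero margins has weight zero for $w$ if and only if it has weight
zero for $w'$.

The vector $w'_e$ is the unique $(c_1,\ldots,c_n)$ for which $U_e-\sum c_aU_{e_a}$
is a rational multiple of a move. This condition involves only the subpattern on
the rows and columns of $(1,1),e,e_1,\ldots,e_n$. That subpattern is quadratic, so
its moves are spanned by a set of basic moves. There are finitely many such sets
on arrays of size at most $N+2$, and finitely many positions for the named cells.
Hence $w'_e$ lies in a finite, computable set depending only on $N$.
Clearing denominators, adding a constant vector and appending zero coordinates
gives the required pattern.
\end{proof}

\subsection{Normality}

Let $A$ be the matrix that sends a table to its margins and weight, and let
$\Sigma$ be the semigroup generated by its columns. Let $\bar\Sigma$ be the
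intersection of the cone and the lattice generated by them. The pattern is
\emph{normal} if $\Sigma=\bar\Sigma$. Nested rectangles give normal patterns
\cite{OT}. Among quadratic patterns, normality is again a local property.

\begin{theorem}\label{th:normal}
For every $N$ there is a computable integer $D''(N)$ such that a quadratic pattern
of dimension $N$ is normal if and only if all its subpatterns of size at most
$D''(N)$ are normal.
\end{theorem}

\begin{proof}
Subpatterns of a normal pattern are normal, because a table vanishes on the rows
and columns with zero margin. For the converse, note that patterns with the same
moves have isomorphic semigroups. By the previous proof we may therefore assume
that $w$ is $b$-bounded with $b=b(N)$. By Theorem \ref{th:paths}, every path on
$\ell=\ell(N,b)$ vertices has a relation \eqref{eq:relation}.
With $\tau$ as in Section \ref{sec:degree}, put $n_0=\ell((N+1)\tau+3N)$.

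Let $t\in\bar\Sigma$ have sample size $n>n_0$. We claim that some real solution
$\xi\ge0$ of $A\xi=t$ has an entry at least $1$. Suppose not, and take a vertex
$\xi$ of the polytope of solutions. The columns of $A$ on its support are linearly
independent, so the support is a graph of cycle rank at most $N$.
It has more than $n$ edges, and it has minimum degree at least two because the
margins are integers. Such a graph is an edge-disjoint union of at most $3N$ paths
and cycles whose inner vertices have degree two. Along each of them, consecutive
entries of $\xi$ have sum $1$.

These paths and cycles contain $(N+1)\tau$ edge-disjoint paths on $\ell$ vertices.
For $N+1$ of the latter, the lists of weights in \eqref{eq:relation} coincide.
Take the $a$-th loop $Z_a$ in the $a$-th of these paths. Then $\xi$ has a constant
value $\xi_a$ on the negative cells of $Z_a$, and the value $1-\xi_a$ on its
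positive cells other than the chord. With $\varepsilon=\min_a\xi_a/m_a$, the array
$\xi+\varepsilon\sum m_aZ_a$ is a nonnegative solution with an entry at least $1$.
This proves the claim.

By the claim, subtracting a suitable column of $A$ from $t$ leaves an element of
$\bar\Sigma$. So it suffices to show $t\in\Sigma$ when $n\le n_0$.
Choose at most $V(2)$ cells $e$ that give all values of $w(U_e)$.
Consider the subpattern on the first row and column, the rows and columns of these
cells, and the rows and columns where $t$ has nonzero margin.
Its size is at most $D''=n_0+V(2)+1$, and $t$ lies in its cone.
The weight prescribed by $t$ differs from that of any table with the same margins
by an integer combination of the $w(U_e)$. So $t$ also lies in the lattice of the
subpattern. Since the subpattern is normal, $t\in\Sigma$.
\end{proof}

\section{Examples}
\label{sec:examples}

We give two examples that delimit the results.

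First, let $S$ consist of the $2n$ cells of a cycle through all rows and columns of
an $n\times n$ table, $n\ge3$. The fiber with all margins $1$ and subtable sum $n$
has two elements, and they differ by a move of degree $n$.
So the degree of a Markov basis is not bounded in terms of $N$, and the dependence
on $\ell$ in Theorem \ref{th:degree} is necessary.
Now declare instead that the cells outside $S$ are structural zeros, as in
\cite{AT}, and fix only the margins. Basic moves then fail on the whole table,
whereas no proper submatrix has a nonzero move. Hence Theorem \ref{th:main} has no
analogue for arbitrary incomplete tables.

Second, let $N=2n$ and take two rows and the $N+2$ columns
$c,a_1,b_1,\ldots,a_n,b_n,d$. Place the subtables in the first row, on the columns
\[
 \{c,a_1\},\quad\{c,b_1\},\quad\{a_i,b_i,a_{i+1}\},\quad\{a_i,b_i,b_{i+1}\}
 \qquad(1\le i<n).
\]
Every move is a multiple of a single one. Its first row has $1$ in column $c$,
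$-(-2)^{i-1}$ in columns $a_i$ and $b_i$, and an odd number in column $d$.
Its degree exceeds $2^n$. So all fibers of sample size at most $2^n$ have at most
one element, although the pattern is not quadratic. Thus the sample size in
Theorem \ref{th:main}(iii) must grow at least exponentially with $N$.
This is also a minimal forbidden pattern with $N+2$ columns.

\section{Concluding remarks}
\label{sec:remarks}

We have shown that, for each number of subtables, finitely many patterns decide
whether the basic moves form a Markov basis. The result is structural, and our
constants are far too large for practical use. The value of $D(N,1)$ given by the
proof is a tower of exponentials of bounded height, and we have not determined the
list $\cP_N$ for any $N\ge2$. Our examples do not exclude that minimal forbidden
patterns have size linear in $N$. A bound of that order, or an explicit list for
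$N=2$, would turn Corollary \ref{cor:main} into a working test.

\end{document}
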